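# A PRIORI ORDER BOUNDS FOR MIXED $H_2/H_\infty$ CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal mixed $H_2/H_\infty$ controllers are in general infinite-dimensional. We show that, if a relative tolerance $0<\varepsilon\le1$ is granted in both norms, the controller order can be bounded in terms of $\varepsilon$ and the plant dimensions alone. Consider a stabilizable and detectable continuous-time plant with $n_x$ states, $n_u$ controls and $n_y$ measurements. Every stabilizing linear time-invariant controller can be replaced by one of order at most $((n_x+n_u+n_y)/\varepsilon)^{c_0}$, in such a way that the $H_2$ and $H_\infty$ norms of all performance channels increase by a factor of at most $1+\varepsilon$. The exponent $c_0$ is an absolute constant, and no regularity or conditioning hypothesis is needed. Examples show that this statement requires polynomial growth both in the dimensions and in $1/\varepsilon$.

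**Key words.** Mixed $H_2/H_\infty$ output feedback control, multi-objective control, controller order, rational approximation, Hardy spaces.

**AMS subject classifications.** 93B36, 93B50, 93B11, 41A20, 30H10

## 1. Introduction.

A single strict $H_2$ or $H_\infty$ specification never calls for a controller with more states than the plant [5, 7]. This changes when the two are combined. Megretski [15] showed that the optimal mixed $H_2/H_\infty$ controller is in general not rational. The designer therefore needs to know how many states it takes to come within a given percentage of the best possible performance.

One line of work keeps the order of the plant, and either minimizes an upper bound of the $H_2$ norm or imposes a common Lyapunov function [3, 12, 22]. The recent global optimality results in [16] concern such an upper bound. A second line expands the Youla parameter in a basis [4, 10, 20]. These expansions converge, and their accuracy can be checked afterwards [21], but the number of terms depends on the numerical data. The same is true of the convergence rates in [6]. For full-information problems, the irrational optimal controller is described in [14] and approximated numerically. Simultaneous $H_2$ and $H_\infty$ estimates with universal constants are known for the Nehari problem [11], but the two constants are not both close to one.

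Apkarian, Noll and Rondepierre [2] point out that convex methods force a choice between conservatism and high order. They optimize the true mixed criterion over controllers of fixed order, and obtain good results with few states. Their approach raises the question whether some order, known in advance, is always sufficient. It is not clear that any finite order is. Poles and zeros may be arbitrarily close to the imaginary axis, time scales may be arbitrarily far apart, and the two channels may be scaled in unrelated ways.

We prove that a polynomial order suffices, if a factor $1+\varepsilon$ is granted in both norms. The bound depends only on $n_x,n_u,n_y$ and $\varepsilon$, and singular problems are included. In fact we prove more. Every stabilizing controller is dominated, up to the factor $1+\varepsilon$, by a single controller of polynomial order in *all* $H_2$ and $H_\infty$ channels of the plant at once. Unlike the error bounds of classical controller reduction [1], this estimate does not depend on the controller being reduced. To our knowledge, no bound independent of the data was known even for one $H_2$ and one $H_\infty$ channel. We do not compute the exponent, and the value implicit in our proof is large.

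The main difficulty is that the $H_2$ norm, unlike the $H_\infty$ norm, depends on bandwidth. The two norms can therefore compete on arbitrarily many frequency scales. We use a parity argument to limit this competition. Between break frequencies, a squared rational gain behaves like an even power of the scale, while the bandwidth contributes one more power. The product is an odd power, so the two norms balance at only a few scales. We smooth the closed loop near these scales and interpolate in between.

Section 2 states the main result, and Section 3 reduces it to an approximation theorem for matrix pencils. Section 4 collects tools from function theory. The approximation theorem is proved in Sections 5 and 6. Lower bounds are given in Section 7.

## 2. Problem setting.

As in [2], we consider a plant with real data,

$$
\begin{aligned}
\dot x&=Ax+B_\infty w_\infty+B_2w_2+Bu, & z_\infty&=C_\infty x+D_\infty w_\infty+D_{\infty u}u,\\
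y&=Cx+D_{y\infty}w_\infty+D_{y2}w_2, & z_2&=C_2x+D_{2u}u,
\end{aligned}\tag{2.1}
$$

where $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$ and $n_u,n_y\ge1$. Our only hypothesis is that $(A,B)$ is stabilizable and $(C,A)$ is detectable. A controller $K$ of order $n_K$ is a real system $\dot x_K=A_Kx_K+B_Ky$, $u=C_Kx_K+D_Ky$ with $n_K$ states. It is stabilizing if the closed loop is exponentially stable. The mixed problem is

$$
\text{minimize }\|T_2(K)\|_2\quad\text{subject to }\|T_\infty(K)\|_\infty\le\gamma,\quad K\text{ stabilizing},\tag{2.2}
$$

where $T_2$ and $T_\infty$ are the closed-loop channels $w_2\to z_2$ and $w_\infty\to z_\infty$.

To treat all channels together, let $M(K)$ be the closed-loop transfer matrix from $(d_x,d_y)$ to $(x,u)$ for the system $\dot x=Ax+Bu+d_x$, $y=Cx+d_y$. It satisfies the system level equations [23]

$$
\begin{bmatrix}sI-A&-B\end{bmatrix}M=\begin{bmatrix}I&0\end{bmatrix},\qquad
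M\begin{bmatrix}sI-A\\-C\end{bmatrix}=\begin{bmatrix}I\\0\end{bmatrix}.\tag{2.3}
$$

We call $M\in H_\infty$ *admissible* if it satisfies (2.3) and $M(\bar s)=\overline{M(s)}$. Since $M$ need not be rational, this includes the closed loops of infinite-dimensional stabilizing linear time-invariant controllers. A *channel* is a map

$$
T(M)=D_{zw}+\begin{bmatrix}C_z&D_{zu}\end{bmatrix}M\begin{bmatrix}B_w\\D_{yw}\end{bmatrix}
$$

with arbitrary real matrices of compatible sizes. We abbreviate $T(K)=T(M(K))$, and put $\|T\|_2=\infty$ if $T\notin H_2$. As usual, the states of dynamic weights count as plant states.

**THEOREM 2.1.** *There is an absolute constant $c_0$ with the following property. For every admissible $M^*$ and every $0<\varepsilon\le1$ there exists a stabilizing controller $K$ of order*

$$
n_K\le\Big(\frac{n_x+n_u+n_y}{\varepsilon}\Big)^{c_0}\tag{2.4}
$$

*such that every channel $T$ satisfies*

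$$
\|T(K)\|_\infty\le(1+\varepsilon)\|T(M^*)\|_\infty,\qquad \|T(K)\|_2\le(1+\varepsilon)\|T(M^*)\|_2 .
$$

Let $\nu_N(\gamma)$ be the value of (2.2) over controllers of order at most $N$, and let $\nu(\gamma)$ be its value over all admissible closed loops. Applying the theorem along a minimizing sequence gives the following

**COROLLARY 2.2.** *If $N$ is at least the right hand side of (2.4), then $\nu_N((1+\varepsilon)\gamma)\le(1+\varepsilon)\nu(\gamma)$ for every $\gamma$.*

*Remark.* 1) The same order serves for any number of $H_2$ and $H_\infty$ specifications.

2) A channel which vanishes for $M^*$ also vanishes for $K$. Exact decoupling is therefore preserved, and so are the zero entries of the map $d_y\to u$. For a quadratically invariant sparsity pattern, this map has the pattern if and only if the transfer matrix of the controller does [19]. Hence (2.4) also holds under such structural constraints. □

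## 3. Reduction to a matrix pencil.

We write $\mathbb C_+$ for the open right half-plane and $|\cdot|$ for the Euclidean or Frobenius norm. The first lemma is a form of the Youla parametrization [24].

**LEMMA 3.1.** *Let $M$ be admissible and rational, with a real Hurwitz common denominator of degree $k$. Then $M=M(K)$ for a stabilizing controller of order at most $n_x+kn_u$.*

*Proof.* Choose $F,J$ such that $A+BF$ and $A+JC$ are stable. The observer-based controller with stable parameter $Q$ is stabilizing. Its closed loop is $M_0+UQV$, where

$$
U=\begin{bmatrix}0\\I\end{bmatrix}+\begin{bmatrix}I\\F\end{bmatrix}(sI-A-BF)^{-1}B,\qquad
V=\begin{bmatrix}0&I\end{bmatrix}+C(sI-A-JC)^{-1}\begin{bmatrix}I&J\end{bmatrix}.
$$

Put $F_1=[-F\ \ I]$ and $J_1=[-J^T\ \ I]^T$. The difference $X=M-M_0$ solves the homogeneous form of (2.3), which gives $X=UF_1X$ and $X=XJ_1V$. Moreover $F_1M_0J_1=0$, because an input with $d_x=-Jd_y$ does not excite the estimation error. Hence $X=UQV$ with $Q=F_1MJ_1$. This $Q$ has a stable realization with at most $kn_u$ states. □

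Now let $\mathcal P(s)=s\mathcal P_1-\mathcal P_0$ be any complex matrix pencil with $d=d_\infty+d_2$ columns. A *solution* is a function $v=(v_\infty,v_2)$ with $v_\infty\in H_\infty(\mathbb C^{d_\infty})$, $v_2\in H_2(\mathbb C^{d_2})$ and $\mathcal Pv=0$.

**THEOREM 3.2.** *Let $0<\eta\le\frac12$. There is a Hurwitz polynomial $\chi$, depending only on the partitioned pencil and on $\eta$, of degree at most $(d/\eta)^{c_1}$ with $c_1$ absolute, such that the following holds. For every solution $v^*$ with $\|v_\infty^*\|_\infty\le1$ and $\|v_2^*\|_2\le1$ there is a rational solution $v$ with denominator $\chi$ such that*

*(a) $v_\infty(j\omega)$ lies within distance $\eta$ of the convex hull of $v^*_\infty(\mathbb C_+)$ for every $\omega\in\mathbb R$;*

*(b) $\|\lambda v_2\|_2\le\|\lambda v_2^*\|_2+\eta$ for every unit row vector $\lambda$.*

*Proof of Theorem 2.1 from Theorem 3.2.* 1) The vector $m^*=(1,\operatorname{vec}M^*)$ has $n=1+(n_x+n_u)(n_x+n_y)$ entries. Let $\mathcal L$ be the complex span of $m^*(\mathbb C_+)$. The closed absolutely convex hull of $m^*(\mathbb C_+)$ is the unit ball of a norm $\|\cdot\|_*$ on $\mathcal L$. Taking coordinates in an Auerbach basis and dividing by $\sqrt n$, we get a linear bijection $S_\infty:\mathcal L\to\mathbb C^{d_\infty}$ with

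$$|S_\infty\xi|\le\|\xi\|_*\le n|S_\infty\xi|.$$

The linear forms $\mu$ on $\mathcal L$ with $\mu m^*\in H_2$ form a Hilbert space $\Lambda$ under the norm $\|\mu m^*\|_2$. Choose an orthonormal basis $\mu_1,\dots,\mu_{d_2}$, and put $S_2\xi=n^{-1/2}(\mu_i\xi)_i$.

2) Given $v=(v_\infty,v_2)$, write $m=S_\infty^{-1}v_\infty=(m_0,\operatorname{vec}M)$. Impose $v_2=S_2m$, and impose (2.3) with both right hand sides multiplied by the scalar $m_0$. These equations define a pencil with $d\le2n$ columns. Its solution $v^*=(S_\infty m^*,S_2m^*)$ satisfies the hypotheses of Theorem 3.2. We apply that theorem with $\eta=\varepsilon/(3n)$ and obtain a stable rational $m$.

By (a), we have $\|m\|_*\le1+\varepsilon/3$ and $|m_0-1|\le\varepsilon/3$ on the imaginary axis. By the maximum principle these bounds hold on $\mathbb C_+$. By (b), $\|\mu m\|_2\le(1+\varepsilon/3)\|\mu m^*\|_2$ for all $\mu\in\Lambda$. Thus $\tilde m=m/m_0=(1,\operatorname{vec}\tilde M)$ is stable, proper and rational, $\tilde M$ satisfies (2.3), and

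$$\|\tilde m(j\omega)\|_*\le1+\varepsilon,\qquad\|\mu\tilde m\|_2\le(1+\varepsilon)\|\mu m^*\|_2\quad(\mu\in\Lambda).$$

3) A channel is a linear function of $(1,\operatorname{vec}M)$. Its largest singular value is at most $\|T(M^*)\|_\infty$ on the unit ball of $\|\cdot\|_*$. If $T(M^*)\in H_2$, then each entry of $T$ defines an element of $\Lambda$. So $\tilde M$ satisfies both estimates of the theorem.

Since the data are real, the same holds for $\overline{\tilde M(\bar s)}$, and by convexity for the average of the two. This average is admissible and has a real Hurwitz denominator of degree at most $2\deg\chi$. Lemma 3.1 completes the proof. □

## 4. Poisson kernels and rational functions.

From now on $c$ denotes absolute constants, and integrals without a specified measure are over $\omega\in\mathbb R$ with respect to $d\omega/2\pi$. Let $d_h$ be the hyperbolic distance on $\mathbb C_+$, with length element $|ds|/\operatorname{Re}s$. For $z,a\in\mathbb C_+$ put

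$$P_z(\omega)=\frac{2\operatorname{Re}z}{|j\omega-z|^2},\qquad \kappa(z,a)=\frac{4\operatorname{Re}z\operatorname{Re}a}{|z+\bar a|^2}=\cosh^{-2}\frac{d_h(z,a)}2 .$$

Then $\int P_z=1$, and we have the elementary estimates

$$
e^{-d_h(z,a)}\le\kappa(z,a)\le4e^{-d_h(z,a)},\qquad P_z\le e^{d_h(z,a)}P_a,\qquad \int\sqrt{P_zP_a}\le c\,e^{-d_h(z,a)/4}.\tag{4.1}
$$

The second is Harnack's inequality. All three are checked by mapping $\mathbb C_+$ to the disk with $z\mapsto0$; see [9] for background. Along a unit speed geodesic $z(t)$ which tends to $j\omega$, we have $P_{z(t)}(\omega)=e^tP_{z(0)}(\omega)$.

If $f/(s+1)\in H_2$, then $f(z)=\int fP_z$, and we define

$$\operatorname{osc}(f,z)^2=\int|f-f(z)|^2P_z=\int|f|^2P_z-|f(z)|^2 .$$

Taylor expansion in the disk gives

$$\operatorname{Re}z\,|f'(z)|\le\operatorname{osc}(f,z).\tag{4.2}$$

**LEMMA 4.1.** *Let $f$ be a rational vector function with denominator $\prod_i(s+\bar a_i)$, $a_i\in\mathbb C_+$, and $\|f\|_\infty\le1$. Then $\operatorname{osc}(f,z)^2\le\sum_i\kappa(z,a_i)$.*

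*Proof.* Let $\beta=\prod_i(s-a_i)/(s+\bar a_i)$. On the axis, $f=\beta\bar f_1$ with $f_1\in H_\infty$ and $\|f_1\|_\infty\le1$. In $L^2(P_z)$, the function $f-f(z)$ is the orthogonal projection of $(\beta-\beta(z))\bar f_1$ onto the holomorphic functions which vanish at $z$. Its squared norm is therefore at most $1-|\beta(z)|^2=1-\prod_i(1-\kappa(z,a_i))$. □

We also use the following theorem of Pekarskii [17]; see also [13, Chapter 10]. It is stated there for the disk, and is conformally invariant.

**LEMMA 4.2.** *Let the scalar function $f$ be holomorphic on $\overline{\mathbb C}_+\cup\{\infty\}$, with total variation $V$ on the imaginary axis. For every $k\ge1$ there is a stable proper rational function $f_k$ of degree at most $k$ with $\|f-f_k\|_\infty\le cV/k$.*

## 5. A slowly varying frame.

We begin the proof of Theorem 3.2. Let $\delta$ be a small power of $\frac12$, and put

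$$\alpha=\eta/20,\qquad L=\log(1/\delta),\qquad W=\delta^{-2}.$$

We write $X\lesssim Y$ if $X\le(dL/\eta)^cY$ for an absolute constant $c$. Only finitely many such factors occur. We fix $\delta$ so that each of them, multiplied by $\delta^{1/8}$, is at most $\eta/2$. Since $L$ is logarithmic in $1/\delta$, this can be done with $1/\delta$ bounded by an absolute power of $d/\eta$.

We multiply the component $v_2$ by $\delta^{1/4}$, which only rescales columns of the pencil. We may thus assume

$$\|v_\infty^*\|_\infty\le1,\qquad\|v_2^*\|_2\le\delta^{1/4},\tag{5.1}$$

and we have to prove (b) with $\eta\delta^{1/4}$ in place of $\eta$. The objects constructed in this section do not depend on $v^*$.

### 5.1. Critical radii.

We may assume that the kernel of $\mathcal P$ over $\mathbb C(s)$ has dimension $r\ge1$, since otherwise $v^*=0$. By the Kronecker canonical form [8], it has a polynomial basis $G$, of size $d\times r$, which has a polynomial left inverse $G^+$ and whose $r\times r$ minors have degree at most $d$. Every solution satisfies $v=GG^+v$.

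Let $G^{(\infty)},G^{(2)}$ be the two row blocks of $G$. Let $G_k$ be the vector of those $r\times r$ minors which use exactly $k$ rows of $G^{(2)}$, and put $p_k(\omega)=|G_k(j\omega)|^2$. On the axis, the Cauchy–Binet formula gives

$$\det\big(G^{(\infty)H}G^{(\infty)}+t\,G^{(2)H}G^{(2)}\big)=\sum_kp_kt^k .\tag{5.2}$$

The left hand side is a product of affine functions of $t$ with nonnegative coefficients. Hence $(p_k(\omega))_k$ is log-concave and has no internal zeros. In particular, the indices with $p_k\not\equiv0$ form an interval, and we only consider these. Write

$$p_k(\omega)=\beta_k\prod_{b\in Z_k}|j\omega-b|^2,$$

where $\beta_k>0$ and $Z_k$ is a multiset of at most $d$ points of $\overline{\mathbb C}_+$. Put $Z=\bigcup_k Z_k$ and $\Omega=\{\operatorname{Im}b:b\in Z\}\cup\{0\}$.

For $\omega_0\in\Omega$, the asymptotic Bode diagram of $p_k$ about $\omega_0$ is

$$\hat p_k(\tau)=\beta_k\prod_{b\in Z_k}\max\{\tau,|b-j\omega_0|\}^2,\qquad\tau>0 .$$

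We call $\tau>0$ a *critical radius at* $\omega_0$ in each of the following cases:

1. $\tau=1$, or $\tau=|b-j\omega_0|$ with $b\in Z$, or $\tau=|\omega_1-\omega_0|$ with $\omega_1\in\Omega$;
2. $\tau\hat p_k(\tau)=\hat p_{k-1}(\tau)$ for some $k$.

Between consecutive radii of the first kind, $\tau\hat p_k/\hat p_{k-1}$ is a monomial with *odd* exponent. It therefore takes the value 1 at most once. So the total number of critical radii is bounded by a polynomial in $d$.

### 5.2. Nodes and weight.

We start with the nodes

$$j\omega_0+2^l\tau,\qquad\omega_0\in\Omega,\quad\tau\text{ critical at }\omega_0,\quad l\in\mathbb Z,\quad W^{-2}\le2^l\le W^2.\tag{5.3}$$

They include $Z\cap\mathbb C_+$. Join two nodes if their hyperbolic distance is at most 1, and call the connected components *clusters*. As long as two clusters are at distance less than $4L/\alpha$, merge them by adding at most $4L/\alpha$ nodes along a shortest geodesic between them. Each step lowers the number of clusters. We end with a set $\mathcal N$ of nodes, with clusters $\mathcal N_i$, such that

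$$|\mathcal N|\lesssim1,\qquad d_h(\mathcal N_i,\mathcal N_{i'})\ge4L/\alpha\quad(i\ne i').\tag{5.4}$$

Take the half-strip $\min\Omega\le\operatorname{Im}s\le\max\Omega$ in $\mathbb C_+$, and remove the open half-disks whose diameters join consecutive points of $j\Omega$. The remaining set is hyperbolically convex and contains (5.3), so it contains $\mathcal N$. Consequently $\operatorname{Re}a\ge\operatorname{dist}(\operatorname{Im}a,\Omega)$ for every node $a$. This inequality is trivial for $a\in Z$. It follows that

$$|j\omega-a|\ge\operatorname{dist}(\omega,\Omega)/\sqrt2\qquad(a\in\mathcal N\cup Z,\ \omega\in\mathbb R).\tag{5.5}$$

Define the weights

$$\rho_i=\sum_{a\in\mathcal N_i}P_a,\qquad\rho=\sum_i\rho_i .$$

Then $\int\rho=|\mathcal N|$, and $\rho(\omega)\lesssim1/\operatorname{dist}(\omega,\Omega)$ by (5.5). Write $\rho(\omega)=|g(j\omega)|^2$ with $g=g_1/g_2$, where $g_2=\prod_{a\in\mathcal N}(s+\bar a)$ and $g_1$ is Hurwitz of degree $|\mathcal N|-1$.

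### 5.3. The frame.

By polynomial spectral factorization [18, Chapter 6], there is an $r\times r$ polynomial matrix $\Delta$ with Hurwitz determinant such that

$$\Theta=\begin{bmatrix}\Theta_\infty\\ \Theta_2\end{bmatrix}=\begin{bmatrix}g_1G^{(\infty)}\\g_2G^{(2)}\end{bmatrix}\Delta^{-1}$$

satisfies $\Theta^H\Theta=I$ on the axis. The frame $\Theta$ is stable and proper, and it has full column rank on $\overline{\mathbb C}_+\cup\{\infty\}$. With $u_k=p_k\rho^{-k}$, formula (5.2) gives

$$|\det\Delta|^2=\sum_kp_k|g_1|^{2(r-k)}|g_2|^{2k}=|g_1|^{2r}\sum_ku_k\tag{5.6}$$

on the axis. Our aim is to show that $\Theta$ has small oscillation away from the nodes.

**LEMMA 5.1.** *We have $\deg\det\Delta\lesssim1$. For $z\in\mathbb C_+$ and $\tau=\operatorname{dist}(z,j\Omega)$ we have $\operatorname{osc}(\Theta,z)^2\lesssim\operatorname{Re}z/\tau$.*

*Proof.* Since $|g_1|^2=\sum_aP_a|g_2|^2$, the polynomial (5.6) in $\omega$ is a positive combination of products of at most $n_1=d+r|\mathcal N|$ factors $|j\omega-a|^2$ with $a\in\mathcal N\cup Z$. This gives the degree bound.

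Fix a real $\omega_1\notin\Omega$, and continue these products to complex $\omega$ with $|\omega-\omega_1|\le\operatorname{dist}(\omega_1,\Omega)/(4n_1)$. By (5.5), the argument of each of the at most $2n_1$ linear factors changes by less than $\pi/(4n_1)$. All products thus have positive real part, and their sum does not vanish. Hence every zero $-\bar b$ of $\det\Delta$ satisfies

$$\operatorname{Re}b\ge\operatorname{dist}(\operatorname{Im}b,\Omega)/(4n_1).$$

This implies $\tau\lesssim|z+\bar b|$, so that $\kappa(z,b)\le4\operatorname{Re}z/|z+\bar b|\lesssim\operatorname{Re}z/\tau$. Now apply Lemma 4.1 to $\Theta/\sqrt r$. □

**LEMMA 5.2.** *Suppose that $[\tau/W^2,W^2\tau]$ contains no critical radius at $\omega_0\in\Omega$. Let $I=\{\omega:\tau/W\le|\omega-\omega_0|\le W\tau\}$. Then there is an index $k_*$ such that $u_k\lesssim u_{k_*}/W$ on $I$ for all $k\ne k_*$.*

*Proof.* 1) Let $(\tau_-,\tau_+)\subset(0,\infty)$ be the largest interval around $\tau$ without critical radii. For $\omega\in I$, the number $t=|\omega-\omega_0|$ satisfies $W\tau_-\le t\le\tau_+/W$. The radii of the first kind lie outside $(\tau_-,\tau_+)$. Therefore

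$$\tfrac12\le p_k(\omega)/\hat p_k(t)\le2,\qquad\operatorname{dist}(\omega,\Omega)\ge t/2,\qquad\rho(\omega)\lesssim1/t .$$

Fix $k$. On $(\tau_-,\tau_+)$, the function $q=\hat p_k/\hat p_{k-1}$ is a monomial with even exponent $2l$. Moreover $tq(t)$ is either always greater than 1 or always less than 1 on this interval.

2) In the first case, the monomial $tq(t)$ is at least 1 at both $t/W$ and $Wt$. Its exponent is a nonzero integer, so $tq(t)\ge W$. Hence $u_{k-1}\lesssim u_k/W$ on $I$.

3) In the second case, suppose first that $l\ge0$. Then $\tau_+<\infty$. Put $t'=\tau_+/W\ge t$. We have $t'q(t')\le1/W$, and $a=j\omega_0+t'$ is a node. Thus

$$q(t)\le q(t')\le\frac1{Wt'}\le\frac{P_a(\omega)}W .$$

If $l\le-1$, then $\tau_->0$. Put $t'=W\tau_-\le t$. Again $t'q(t')\le1/W$ and $a=j\omega_0+t'$ is a node, so

$$q(t)\le q(t')\frac{t'^2}{t^2}\le\frac{t'}{Wt^2}\le\frac{P_a(\omega)}W .$$

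In both situations $u_k\le4u_{k-1}/W$ on $I$.

4) By log-concavity, $u_k/u_{k-1}$ is nonincreasing in $k$. The indices of part 2) therefore precede those of part 3), and the claim follows. □

**PROPOSITION 5.3.** *If $d_h(z,\mathcal N)\ge L$, then $\operatorname{osc}(\Theta,z)^2\lesssim\delta$.*

*Proof.* 1) Let $\tau=\operatorname{dist}(z,j\Omega)=|z-j\omega_0|$. If $\operatorname{Re}z\le4\delta\tau$, Lemma 5.1 applies. Otherwise

$$d_h(z,j\omega_0+\tau)\le\log(2\tau/\operatorname{Re}z)<L-\log2 .$$

So $j\omega_0+\tau$ is at distance more than $\log2$ from the nodes (5.3), and Lemma 5.2 applies. Let $I$ and $k_*$ be as in that lemma. Direct integration gives $\int_{\mathbb R\setminus I}P_z\le c/W$.

2) Put $\pi_*=\sqrt{\beta_{k_*}}\prod_{b\in Z_{k_*}}(s+\bar b)$. The minors of $\Theta$ with $k_*$ rows in the second block form the vector $f_1f_2$, where

$$f_1=G_{k_*}/\pi_*,\qquad f_2=\pi_*\,g_1^{r-k_*}g_2^{k_*}/\det\Delta .$$

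The vector $f_1$ has norm 1 on the axis, so its singularities there are removable. Since $Z\cap\mathbb C_+\subset\mathcal N$, Lemma 4.1 and (4.1) give $1-|f_1(z)|^2\le4d\delta$.

The scalar rational function $f_2$ has no zeros or poles in $\mathbb C_+$. By (5.6),

$$-\log|f_2(z)|^2=\int\log\Big(\sum_k\frac{u_k}{u_{k_*}}\Big)P_z\le\sum_{k\ne k_*}\int\log\Big(1+\frac{u_k}{u_{k_*}}\Big)P_z .\tag{5.7}$$

3) The variance of $\log|j\omega-b|$ under the probability density $P_z$ is bounded uniformly in $b\in\mathbb C$ and $z\in\mathbb C_+$. To see this, normalize to $z=1$ and subtract $\log(1+|b|)$. Up to a constant, $\log(u_k/u_{k_*})$ is a signed sum of $\lesssim1$ such functions, so its variance is $\lesssim1$. It is negative on $I$, which has probability at least $\frac12$. Hence its positive part has $L^2(P_z)$ norm $\lesssim1$.

We use Lemma 5.2 on $I$, and the Cauchy–Schwarz inequality on the complement of $I$. This shows that (5.7) is $\lesssim W^{-1}+W^{-1/2}\lesssim\delta$.

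4) The singular values of $\Theta(z)$ are at most 1. By the Cauchy–Binet formula,

$$\operatorname{osc}(\Theta,z)^2=r-|\Theta(z)|^2\le r\big(1-\det\Theta(z)^H\Theta(z)\big)\le r\big(1-|f_1(z)f_2(z)|^2\big)\lesssim\delta.\qquad\square$$

## 6. Construction of the rational solution.

We now smooth the coordinates of $v^*$ in the frame $\Theta$. This is done separately for each cluster, and the results are glued by a holomorphic partition of unity.

### 6.1. Smoothing maps.

**LEMMA 6.1.** *For each cluster there is a rational map $\psi_i:\overline{\mathbb C}_+\cup\{\infty\}\to\mathbb C_+$, of degree at most $|\mathcal N_i|+1$, such that*

*(i) $P_{\psi_i(j\omega)}(\omega)=\rho_i(\omega)/\delta$ for all $\omega$;*

*(ii) $d_h(\psi_i(a),a)\le c\delta$ for $a\in\mathcal N_i$;*

*(iii) $\exp d_h(\psi_i(j\omega),\mathcal N_i)\lesssim1/\delta$ for all $\omega$;*

*(iv) the curve $\omega\mapsto\psi_i(j\omega)$ has hyperbolic length $\lesssim1/\delta$.*

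*Proof.* 1) The assertions are conformally invariant. We work in the unit disk, normalized so that $0\in\mathcal N_i$. Put

$$f(z)=\sum_{a\in\mathcal N_i}\frac{1+\bar az}{1-\bar az},\qquad\psi(z)=z\,\frac{f(z)-\delta}{f(z)+\delta}.$$

Since $\operatorname{Re}f\ge1$, the map $\psi$ sends the closed disk into the open disk. For $|\zeta|=1$,

$$|\zeta-\psi(\zeta)|=\frac{2\delta}{|f(\zeta)+\delta|},\qquad1-|\psi(\zeta)|^2=\frac{4\delta\operatorname{Re}f(\zeta)}{|f(\zeta)+\delta|^2}.\tag{6.1}$$

So $(1-|\psi|^2)/|\zeta-\psi|^2=\operatorname{Re}f/\delta$, which is (i). For $a\in\mathcal N_i$ we have $|\psi(a)-a|\le2\delta/\operatorname{Re}f(a)\le2\delta(1-|a|^2)$, which gives (ii).

2) Let $D$ be the Euclidean distance from $\zeta$ to $\mathcal N_i$. We claim that some $a\in\mathcal N_i$ satisfies

$$|a-\zeta|\le2D,\qquad1-|a|\ge D/(c|\mathcal N_i|).$$

If $D\ge\frac12$, take $a=0$. Otherwise follow a simple path in the cluster from a node nearest to $\zeta$ to the node 0. It covers Euclidean distance at least $D$ by the time it leaves the disk of radius $2D$ about $\zeta$. So one step starting in that disk has length at least $D/|\mathcal N_i|$. A step from $a$ has length at most $c(1-|a|)$, and the claim follows.

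3) The claim gives $1/D\lesssim\operatorname{Re}f(\zeta)$. Clearly $|f(\zeta)|\lesssim1/D$ and $|f'(\zeta)|\lesssim1/D^2$. With (6.1) we obtain

$$\delta D\lesssim1-|\psi(\zeta)|^2,\qquad|1-\bar a\psi(\zeta)|\lesssim D,\qquad|\psi'(\zeta)|\lesssim1 .$$

Hence $\delta\lesssim(1-|a|^2)(1-|\psi|^2)/|1-\bar a\psi|^2$. The last expression is $\kappa$ in disk coordinates, so (iii) follows from (4.1). Finally, the hyperbolic length of the curve is

$$\oint\frac{2|\psi'|\,|d\zeta|}{1-|\psi|^2}\lesssim\frac1\delta\oint\frac{|d\zeta|}{D}\lesssim\frac1\delta\oint\operatorname{Re}f\,|d\zeta|=\frac{2\pi|\mathcal N_i|}\delta.\qquad\square$$

### 6.2. Partition of unity.

For $a\in\mathcal N$ let $k_a(s)=(2\operatorname{Re}a)^\alpha(s+\bar a)^{-2\alpha}$, with the principal branch. Then $|k_a(j\omega)|=P_a(\omega)^\alpha$ and $|\arg k_a|\le\pi\alpha$. Define

$$\varphi_i=\frac{\sum_{a\in\mathcal N_i}k_a}{\sum_{a\in\mathcal N}k_a},\qquad t_i=\frac{\sum_{a\in\mathcal N_i}P_a^\alpha}{\sum_{a\in\mathcal N}P_a^\alpha}.$$

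The $\varphi_i$ are holomorphic on $\overline{\mathbb C}_+\cup\{\infty\}$, and the $t_i(\omega)$ are convex weights. Since $\alpha\le1/40$,

$$|\varphi_i(j\omega)-t_i(\omega)|\le\frac{2\pi\alpha}{1-\pi\alpha}\,t_i(\omega)\le7\alpha\,t_i(\omega).\tag{6.2}$$

**LEMMA 6.2.** *The total variation of $\varphi_i$ on the axis is $\lesssim1$.*

*Proof.* Put $\phi_a=k_a/\sum_bk_b$. Then $\phi_a'=\sum_b\phi_a\phi_b(\log(k_a/k_b))'$. For $a\neq b$ we have $k_a/k_b=u^{2\alpha}$ with a Möbius function $u$. The corresponding term contributes at most

$$c\alpha\oint\min\{|u|,1/|u|\}^{2\alpha}\frac{|du|}{|u|},$$

where $u$ runs once through a circle. The part of a circle in $2^l\le|u|\le2^{l+1}$ has length at most $c2^l$. So the contribution is at most $c\alpha\sum_{l\in\mathbb Z}2^{-2\alpha|l|}\le c$. □

The next lemma is a variant of Littlewood's subordination principle. It shows that smoothing hardly increases weighted energy.

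**LEMMA 6.3.** *Let $F\ge0$ with $\int\rho F<\infty$, and put $\hat F(z)=\int FP_z$. Then*

$$\int\rho\sum_it_i\,\hat F(\psi_i(j\omega))\le(1+\delta_1)\int\rho F,\qquad\text{where }\delta_1\lesssim\delta .$$

*Proof.* We expand $\rho=\sum_aP_a$, and note that $\int\rho F=\sum_a\hat F(a)$. The function $\hat F\circ\psi_i$ is bounded and harmonic. For $a\in\mathcal N_i$, property (ii) and Harnack's inequality give

$$\int P_a\,t_i\,\hat F\circ\psi_i\le\hat F(\psi_i(a))\le e^{c\delta}\hat F(a).$$

These terms add up to at most $e^{c\delta}\int\rho F$.

For $a\notin\mathcal N_i$, Jensen's inequality, (4.1) and (5.4) give

$$\int P_at_i\le\sum_{b\in\mathcal N_i}\int P_a\Big(\frac{P_b}{P_a}\Big)^\alpha\le\sum_{b\in\mathcal N_i}\Big(\int\sqrt{P_aP_b}\Big)^{2\alpha}\lesssim\delta^2 .$$

By (iii) and Harnack's inequality, $\hat F(\psi_i(j\omega))\lesssim\delta^{-1}\int\rho F$. The remaining terms therefore add up to $\lesssim\delta\int\rho F$. □

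### 6.3. The smoothing error.

Put $\tilde v=(v_\infty^*,v_2^*/g)$ and $h=\Delta G^+v^*/g_1$, so that $\tilde v=\Theta h$. Since $g$ has relative degree one, $\tilde v/(s+1)\in H_2$. Since $\Theta$ has full column rank on $\overline{\mathbb C}_+\cup\{\infty\}$, we also have $h/(s+1)\in H_2$. On the axis, $|h|^2=|v^*_\infty|^2+|v_2^*|^2/\rho$.

Let $E(z)=\int|h|^2P_z$. From (5.1) and Harnack's inequality,

$$\int\rho|h|^2\lesssim1,\qquad |h(z)|^2\le E(z)\le1+\delta^{1/2}e^{d_h(z,\mathcal N)}.\tag{6.3}$$

By (iii), $E\lesssim\delta^{-1/2}$ within hyperbolic distance 2 of each curve $\psi_i(j\mathbb R)$. We define

$$\hat h=\sum_i\varphi_i\;h\circ\psi_i,\qquad R=\Theta\hat h-\sum_i\varphi_i\;\tilde v\circ\psi_i .$$

**LEMMA 6.4.** *We have $\|R\|_\infty^2\lesssim\delta^{1/4}$ and $\int\rho|R|^2\lesssim\delta^{3/4}$.*

*Proof.* 1) Fix $\omega$ and $i$, and let $z=\psi_i(j\omega)$. Suppose first that $t_i(\omega)\ge\delta$. Let $z(t)$, $t\ge0$, be the unit speed geodesic from $z$ to $j\omega$. We claim that $d_h(z(t),\mathcal N)\ge L$ for all $t$.

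By (i) and Harnack's inequality,

$$d_h(z(t),a)\ge\log\frac{P_{z(t)}(\omega)}{P_a(\omega)}=t+L+\log\frac{\rho_i(\omega)}{P_a(\omega)} .$$

This proves the claim for $a\in\mathcal N_i$. Now let $a\notin\mathcal N_i$. From $t_i(\omega)\ge\delta$ and $|\mathcal N|\le1/\delta$ we get $\rho_i(\omega)\ge\delta^{2/\alpha}P_a(\omega)$. Thus

$$d_h(z(t),a)\ge t+L-2L/\alpha .$$

On the other hand, $d_h(z,\mathcal N_i)\le2L$ by (iii), so (5.4) gives

$$d_h(z(t),a)\ge4L/\alpha-2L-t .$$

Adding the two inequalities proves the claim.

2) By Proposition 5.3, $\operatorname{osc}(\Theta,z(t))\lesssim\delta^{1/2}$ for all $t$. By Lemma 4.1, we also have $\operatorname{osc}(\Theta,z(t))^2\le r\sum_b\kappa(z(t),b)$, where $-\bar b$ runs through the zeros of $\det\Delta$. Along any geodesic, $\int\kappa(z(t),b)^{1/8}dt\le c$. Indeed, $d_h(z(t),b)\ge|t-t_b|$, where $z(t_b)$ is the point of the complete geodesic nearest to $b$. With (4.2) we obtain

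$$|\Theta(j\omega)-\Theta(z)|\le\int_0^\infty\operatorname{osc}(\Theta,z(t))\,dt\lesssim\delta^{3/8}\sum_b\int_0^\infty\kappa(z(t),b)^{1/8}dt\lesssim\delta^{3/8}.$$

Moreover,

$$|\tilde v(z)-\Theta(z)h(z)|=0,\qquad |h(z)|\le E(z)^{1/2}.$$

Hence $|\Theta(j\omega)h(z)-\tilde v(z)|\lesssim\delta^{3/8}E(z)^{1/2}$.

3) If $t_i(\omega)<\delta$, we use the trivial bound $2E(z)^{1/2}$ for this difference. In both cases, (6.2) shows that the $i$th summand of $R(j\omega)$ is $\lesssim\delta^{3/8}(t_i(\omega)E(z))^{1/2}$. Therefore

$$|R(j\omega)|^2\lesssim\delta^{3/4}\sum_it_i(\omega)E(\psi_i(j\omega)).$$

The first assertion follows from $E(\psi_i(j\omega))\lesssim\delta^{-1/2}$. The second follows from Lemma 6.3 with $F=|h|^2$, together with (6.3). □

### 6.4. Rational approximation.

**LEMMA 6.5.** *There is a stable proper rational $\tilde h$ with $\|\tilde h-\hat h\|_\infty\lesssim\delta$, with a denominator which has degree $\lesssim\delta^{-7}$ and does not depend on $v^*$.*

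*Proof.* 1) Let $S$ be the compact image of $\psi_i$. By the open mapping theorem, $\partial S$ lies on the closed curve in (iv). Let $\vartheta(w)=\max\{0,\min\{1,2-d_h(w,S)\}\}$ and $U=\{w:1\le d_h(w,S)\le2\}$. The Cauchy–Pompeiu formula gives

$$h(z)=-\frac1\pi\iint_U\frac{h(w)\,\bar\partial\vartheta(w)}{w-z}\,dA(w),\qquad z\in S .$$

On $U$ we have $|h|\lesssim\delta^{-1/4}$, $|\bar\partial\vartheta|\le c/\operatorname{Re}w$, and $|w-z|\ge\operatorname{Re}w/c$ for $z\in S$.

2) By (iv), $U$ has hyperbolic area $\lesssim\delta^{-1}$, and it can be split into $\lesssim\delta^{-7}$ pieces of hyperbolic diameter at most $\delta^3$. Choose a point $w_l$ in each piece, and replace $1/(w-z)$ by $1/(w_l-z)$ there. This changes the kernel by at most $c\delta^3/\operatorname{Re}w$, and the integral by $\lesssim\delta^{3-1/4-1}\le\delta$.

Thus $h\circ\psi_i$ is approximated, with error $\lesssim\delta$, by a linear combination of the stable rational functions $1/(w_l-\psi_i)$. These functions do not depend on $v^*$.

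3) By Lemmas 4.2 and 6.2, each $\varphi_i$ is within $\delta^2$ of a stable rational function of degree $\lesssim\delta^{-2}$, which does not depend on $v^*$ either. Substituting both approximations into $\hat h$ gives $\tilde h$. □

*Proof of Theorem 3.2.* Put

$$v=(\Theta_\infty\tilde h,\ g\,\Theta_2\tilde h)=g_1G\Delta^{-1}\tilde h .$$

Then $\mathcal Pv=0$, $v$ is stable and proper, and $v_2$ is strictly proper. Let $\chi$ be the product of $g_2\det\Delta$ and the denominator of $\tilde h$. It is a denominator for $v$ and does not depend on $v^*$. Its degree is $\lesssim\delta^{-7}$, hence bounded by an absolute power of $d/\eta$.

By (6.2) and Lemmas 6.4 and 6.5,

$$\Big|v_\infty(j\omega)-\sum_it_i(\omega)\,v^*_\infty(\psi_i(j\omega))\Big|\le7\alpha+\delta_2,\qquad\delta_2\lesssim\delta^{1/8}.$$

The right hand side is at most $\eta$, which proves (a).

For (b), put $F=|\lambda v_2^*|^2/\rho$. By (6.2) and the Cauchy–Schwarz inequality, on the axis

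$$\Big|\sum_i\varphi_i\;(\lambda v_2^*/g)\circ\psi_i\Big|^2\le(1+7\alpha)^2\sum_it_i\,\hat F\circ\psi_i .$$

We multiply by $|g|^2=\rho$ and integrate. Lemmas 6.3, 6.4 and 6.5 yield

$$\|\lambda v_2\|_2\le(1+7\alpha)(1+\delta_1)\|\lambda v_2^*\|_2+\delta_3,\qquad\delta_3\lesssim\delta^{3/8}.$$

By (5.1) and the choice of $\delta$, this is at most $\|\lambda v_2^*\|_2+\eta\delta^{1/4}$, as required. □

## 7. Lower bounds.

### 7.1. Dependence on the dimensions.

The numbers of controls and measurements cannot be omitted from (2.4). This is already so for the two channels of (2.2), however large a tolerance is granted.

**THEOREM 7.1.** *For all integers $n,m\ge1$ and every $\Gamma\ge1$, there are a plant (2.1) with $n_x=n$, $n_u=n_y=m$, and a stabilizing controller $K^*$ with $\|T_2(K^*)\|_2<\infty$, such that no stabilizing controller of order less than $nm$ satisfies both*

$$\|T_\infty(K)\|_\infty\le\Gamma\|T_\infty(K^*)\|_\infty\quad\text{and}\quad\|T_2(K)\|_2\le\Gamma\|T_2(K^*)\|_2 .$$

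*Proof.* Let $f=(s+1)^{-n}$, $R\ge2$ and $D=\operatorname{diag}(R^{2i})_{i=1}^m$. Let $X$ be the rank one matrix with entries $X_{ik}=R^{k-i}$. The plant

$$y=w_\infty+D^{-1}w_2,\qquad z_\infty=u,\qquad z_2=D(u-fXy)$$

has a stable realization (2.1) with $n$ states and $B=0$, $C=0$. Here $T_\infty=K$, and $T_2$ has the entries $R^{2(i-k)}(K_{ik}-fR^{k-i})$. Let $K^*$ be the lower triangular part of $fX$, diagonal included. Then $\|K^*\|_\infty\le2$ and $\|T_2(K^*)\|_2\le m\|f\|_2/R$.

Suppose that controllers $K_R$ of order less than $nm$ satisfy both inequalities for a sequence $R\to\infty$. At every point of $\mathbb C_+$, the diagonal entries of $K_R$ tend to $f$, the entries below the diagonal tend to 0, and the others stay bounded. Hence $\det K_R\to(s+1)^{-nm}$.

But $\det K_R=a_R/b_R$ with polynomials of degree less than $nm$. Normalize their joint coefficient vector and pass to a convergent subsequence. We obtain a nonzero pair $(a,b)$ of polynomials of degree less than $nm$ with $(s+1)^{nm}a=b$. This is impossible. □

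In particular, every synthesis method which returns controllers of the order of the plant has unbounded conservatism as soon as $n_u=n_y\ge2$.

### 7.2. Dependence on the tolerance.

The next example concerns the statement for all channels. It makes no assertion about Corollary 2.2.

**THEOREM 7.2.** *Let $n_x=n_u=n_y=2$, $A=-I$, $B=C=0$. For every positive integer $N<1/(2\sqrt\varepsilon)$ there is a stabilizing $K^*$ such that every stabilizing $K$ with $\|T(K)\|_\infty\le(1+\varepsilon)\|T(K^*)\|_\infty$ for all channels has order at least $N$.*

*Proof.* We use the variable $z=(s-1)/(s+1)$. Let $f(z)=z^N/(2N^2)$ and $K^*=fI$. For $|\zeta|=|\vartheta|=1$, define $a_0,a_1,a_2\in\mathbb C$ by

$$a_0+a_1z+a_2w=1+\bar\zeta z+\vartheta\big(w-f(\zeta)-f'(\zeta)(z-\zeta)\big).$$

We have $|f''|\le\frac12$ on the disk, and $|1+\bar\zeta z|\le2-|z-\zeta|^2/4$ on the circle. So $|a_0+a_1z+a_2f(z)|\le2$ on the circle.

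Let $[a]$ be the real $2\times2$ matrix of multiplication by $a$. Then $T(K)=[a_0]+[a_1]z+[a_2]K$ is a channel. The matrices $[a]$ are simultaneously unitarily equivalent to $\operatorname{diag}(a,\bar a)$, and $f$ has real coefficients. Hence $\|T(K^*)\|_\infty\le2$.

Let $e$ be a unit vector with $[a]e=ae$ for all $a$, and put $k=e^HKe$. Evaluating $e^HT(K)e$ at $\zeta$ gives

$$|2+\vartheta(k(\zeta)-f(\zeta))|\le2+2\varepsilon .$$

Since $\zeta$ and $\vartheta$ are arbitrary, $|k-f|\le2\varepsilon<|f|$ on the circle. By Rouché's theorem, $k$ has exactly $N$ zeros in the disk. So $K$ has at least $N$ states. □

## 8. Conclusion.

Up to a factor $1+\varepsilon$ in each norm, every combination of $H_2$ and $H_\infty$ performances which linear time-invariant feedback can achieve is achieved by a controller of polynomial order. The bound is uniform over all stabilizable and detectable plants of given dimensions. In this sense the fixed-order formulation of [2] is not conservative once the order reaches (2.4), whereas the order of the plant carries no such guarantee.

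Our results concern global values, and we do not claim that a local method attains them. We have not determined the best exponents. We also leave open whether a uniform bound remains true when the $H_\infty$ level has to be met exactly.
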